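# The Nearest Neighbour Cascade: Minimax Fast Rates for Non-Stationary Bandits with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how much a margin condition helps in bandits with covariates when the reward functions change over time. We consider Lipschitz rewards, covariates of intrinsic dimension $d$ in a metric space, and a margin exponent $\alpha\le d$. If the $n$ rounds split into $L\geq 3$ stationary segments, then the minimax dynamic regret is $n(L/n)^{\min\{(1+\alpha)/(d+2),\,1/2\}}$, up to logarithmic factors. If the total variation of the reward functions in $L^p$ is at most $V\ge1$, then it is $n(V/n)^{\min\{(1+\alpha)/(d+3+\alpha/p),\,1/2\}}$. To the best of our knowledge, only the case $\alpha=0$ was previously known. All of these rates are attained by one nearest neighbour algorithm, which is not told $d$, $\alpha$, $L$, $V$ or $p$. They follow from a single regret bound which holds for every sequence of covariates.

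## 1. Introduction

In a non-stationary bandit problem the reward distributions change at unknown times, and the learner competes with the best arm of each round. An arm which has been ruled out may later become optimal, so exploration can never stop. Without covariates, the optimal regret over $n$ rounds is of order $\sqrt{Ln}$ for $L$ stationary segments and $V^{1/3}n^{2/3}$ for a variation budget $V$ (Garivier and Moulines, 2011; Besbes et al., 2014). These rates can be attained, up to logarithmic factors, without knowing $L$ or $V$ (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021). Related guarantees now cover a continuum of arms (Nguyen et al., 2025) and oblivious adversaries (Zhang, 2026).

In the stationary problem with covariates, the regret is governed by the dimension $d$ and by a margin exponent $\alpha$, which measures how rarely the best two arms are close. For Lipschitz rewards the minimax rate is $n^{1-(1+\alpha)/(d+2)}$ (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). Suk and Kpotufe (2021) allowed the distribution of the covariates to shift, whilst keeping the reward functions fixed. The closest work to ours is by Suk and Kpotufe (2023), who allowed the reward functions themselves to change. They established the minimax rates $n(L/n)^{1/(d+2)}$ and $n(V/n)^{1/(d+3)}$, and their CMETA algorithm attains both without knowing $L$ or $V$.

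Three issues remain. Firstly, these rates make no use of the margin. When $\alpha>0$ they are polynomially slower than the stationary rate, even if nothing changes.

Secondly, the effect of the margin cannot be read off from the stationary theory. An oracle which restarts at every change suggests the exponent $(1+\alpha)/(d+2)$ for $L$ segments. Treating time as one more covariate suggests the exponent $(1+\alpha)/(d+3)$ for a variation budget. We shall see that the first guess is wrong whenever $\alpha>d/2$. For the total variation used by Suk and Kpotufe, the second is wrong for every $\alpha\in(0,d]$.

Thirdly, existing methods set their rate of re-exploration from the stationary regret. The schedule of CMETA depends upon $d$, and the reduction of Wei and Luo (2021) takes a stationary regret bound as an input. In our setting that bound involves two unknown exponents. Our purpose is to resolve all three issues.

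Our starting point is the analysis of the $k$-nearest neighbour UCB algorithm by Reeve, Mellor and Brown (2018). Their estimates are centred at the current covariate, so a sample taken in a set of small diameter is useful throughout that set. This yields a bound on the number of bad pulls in an *arbitrary* small set. The partition of the covariate space can then be chosen in the proof, according to the local margin. This freedom is well suited to changing rewards, where the right partition is one of space and time, and the learner does not know where its cells end.

We introduce the nearest neighbour cascade, which keeps one nearest neighbour estimator for each arm and each precision. Fine estimators are consulted only when coarse ones cannot separate the arms. Each estimator re-checks itself at a rate determined by how often it is consulted and how often it finds itself mistaken. We prove a local bound for arbitrary sets of rounds, and apply it to a cover of the low-margin rounds constructed in hindsight. This gives the upper bounds in Theorems 1 and 2, and Theorem 3 provides matching lower bounds.

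Several other ingredients come from earlier work. Random bursts of re-exploration, with a probability which grows as the square root of the number of detected changes, are due to Auer et al. (2019). Keeping separate samples for each precision follows Auer (2002). Estimators which either answer or ask for a sample were studied by Li et al. (2008).

## 2. Non-stationary bandits on a metric space

We begin by describing the problem and our assumptions.

### 2.1 Notation

Let $(\mathcal X,\rho)$ be a separable metric space with closed balls $B(x,r)$, and let $\mu$ be a Borel probability measure on $\mathcal X$. We write $[q]=\{1,\dots,q\}$. There are $A\ge2$ arms and a known horizon $n\ge2$.

The pairs $(X_t,Y_t)\in\mathcal X\times[0,1]^A$ are independent across $t\in[n]$, with $X_t\sim\mu$. Their distributions are fixed in advance and may depend upon $t$. Let $f_t^a(x)=\mathbb E[Y_t^a\mid X_t=x]$ and $f_t^*=\max_a f_t^a$. In round $t$ a possibly randomised policy $\pi$ sees $X_t$, pulls an arm $\pi_t$ and observes only $Y_t^{\pi_t}$. Its dynamic regret is
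$$R_n(\pi)=\sum_{t\in[n]}\big(f_t^*(X_t)-f_t^{\pi_t}(X_t)\big).$$

Let $g_t(x)=\max_a|f_{t+1}^a(x)-f_t^a(x)|$. We measure non-stationarity by the number of segments and by the variation in $L^p(\mu)$, for $p\in[1,\infty]$:
$$L_n=1+\#\{t<n: g_t\not\equiv0\},\qquad V_{n,p}=\sum_{t<n}\|g_t\|_{L^p(\mu)}.$$
Suk and Kpotufe (2023) use the sum of the total variation distances between consecutive laws of $(X_t,Y_t)$. That sum is at least $V_{n,1}$, with equality for the problems in our lower bounds. Hence our results for $p=1$ also hold for their measure of variation.

Throughout, $\Lambda=6\log(2An)$.

### 2.2 Assumptions

**Assumption 1 (Dimension assumption).** There exist $C_d>0$ and $d\ge0$ such that $\mu(B(x,r))\ge C_d\, r^d$ for all $x\in\operatorname{supp}(\mu)$ and $r\in(0,1]$.

This is the assumption of Reeve et al. (2018). It covers regular measures on $d$-dimensional manifolds, whatever the ambient dimension.

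**Assumption 2 (Lipschitz assumption).** Each $f_t^a$ is $1$-Lipschitz.

Any other known Lipschitz constant can be absorbed into the metric. Let $\Delta_t(x)$ be the difference between the largest and second largest entries of $(f_t^a(x))_{a\in[A]}$. Under Assumption 2, the function $\Delta_t$ is $2$-Lipschitz.

**Assumption 3 (Margin assumption).** There exist $C_\alpha>0$ and $\alpha\ge0$ such that $\mu(\{x:\Delta_t(x)\le\delta\})\le C_\alpha\,\delta^\alpha$ for all $t\in[n]$ and $\delta>0$.

Every problem satisfies Assumption 3 with $\alpha=0$ and $C_\alpha=1$. The region of low margin is free to move from one round to the next. We use the condition in the form of Mammen and Tsybakov (1999), so for $\alpha>0$ ties for the best arm have probability zero. The variant used by Rigollet and Zeevi (2010) and Reeve et al. (2018) also permits ties; see Section 5.

## 3. Nearest neighbour algorithms

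We first describe a procedure which follows a single reward function to a fixed precision. We then combine several copies of it to obtain a bandit policy.

### 3.1 The nearest neighbour tracker

A *tracker* with precision $\delta\in(0,1]$ is queried in some of the rounds. When queried it sees $X_t$, and either requests a sample of its arm or answers with an estimate. It uses $k=\lceil\Lambda/\delta^2\rceil$ neighbours within a radius of order $\delta$, so that the noise and the spatial bias are both of order $\delta$. Amongst the eligible neighbours it takes those nearest in time.

The tracker occasionally checks an answer by collecting $k$ fresh samples nearby. We call this an *audit*. The queries are divided into *stages*. Each stage has a parameter pair $(\nu,c)$, which represents a guess that $\nu$ queries will involve $c$ local changes. The first stage has parameters $(1,1)$. Samples and open audits are kept from one stage to the next.

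> **Algorithm 1: The tracker's response to a query $X_t$**
>
> 1. If $B(X_t,2\delta)$ contains fewer than $k$ of the tracker's earlier samples, or $X_t$ is within distance $\delta$ of the centre of an open audit:
>    - Request a sample, and credit it to every open audit whose centre is within distance $\delta$ of $X_t$.
>    - Close each audit which now has $k$ samples. Call it a *discovery* if their mean differs from its stored value by more than $10\delta$.
> 2. Otherwise:
>    - Answer with the mean of the $k$ most recent samples in $B(X_t,2\delta)$.
>    - With probability $q=\sqrt{c/(\nu k)}$, open an audit with centre $X_t$, and store the answer as its value.
> 3. If the current stage has received $\nu$ queries, start a stage with parameters $(2\nu,1)$. Otherwise, if at least $c$ audits opened in the current stage have become discoveries, start a stage with parameters $(\nu,2c)$.

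Both parameters are powers of two, and $c$ doubles only when $c<\nu$. Thus $c\le\nu$ and $q\le1$. To motivate the choice of $q$, note that the audits in a stage use about $q\nu k$ samples, whilst $c$ changes go unnoticed for about $c/q$ queries in total. Our choice equates the two.

### 3.2 The nearest neighbour cascade

Let $\delta_j=2^{-j}$ and $J=\lceil\log_4n\rceil$. For each level $j\in\{0,\dots,J\}$ and arm $a$ we keep a separate tracker $(j,a)$, with precision $\delta_j$ and $k_j=\lceil\Lambda/\delta_j^2\rceil$.

> **Algorithm 2: Round $t$ of the nearest neighbour cascade**
>
> Observe $X_t$ and set $S=[A]$. For $j=0,1,\dots,J$:
>
> 1. Query the trackers $(j,a)$, for $a\in S$ in increasing order. As soon as one requests a sample, pull its arm, pass the reward to that tracker alone, and end the round.
> 2. If all have answered, with values $\hat f^a$, replace $S$ by $\{a\in S:\hat f^a\ge\max_{b\in S}\hat f^b-30\delta_j\}$.
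> 3. If $S$ contains a single arm, pull it and end the round. No tracker receives this reward.

Since $k_J\ge n$, the trackers at level $J$ always request a sample, so every round ends with a pull. The only inputs to the algorithm are $\rho$, $A$ and $n$.

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3 hold, and let $\pi$ be the nearest neighbour cascade. There is a constant $C$, depending only upon $d,C_d,\alpha,C_\alpha$, such that if $L_n\le L\le n$ then*
$$\mathbb E[R_n(\pi)]\le C A^3\Lambda^{12}\cdot n\left(\frac Ln\right)^{\min\left\{\frac{1+\alpha}{d+2},\,\frac12\right\}}.$$

**Theorem 2.** *Under the same assumptions there is a constant $C$, depending only upon $d,C_d,\alpha,C_\alpha$, such that for all $p\in[1,\infty]$ and $V\in[1,n]$ with $V_{n,p}\le V$,*
$$\mathbb E[R_n(\pi)]\le C A^3\Lambda^{12}\cdot n\left(\frac Vn\right)^{\min\left\{\frac{1+\alpha}{d+3+\alpha/p},\,\frac12\right\}}.$$

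Both theorems are deduced in Appendix A from the more general Theorem 4 in Section 4. For a fixed number of arms, they are optimal up to logarithmic factors.

**Theorem 3.** *Let $d\ge1$ be an integer and $\alpha\in[0,d]$, and equip $\mathcal X=[0,1]^d$ with the supremum metric. Consider the problems which satisfy Assumptions 1, 2 and 3 with $C_d=2^{-d}$ and $C_\alpha=96^d$. There is a constant $c_0>0$, depending only upon $d$, such that the following holds for every policy $\pi$.*

1. *For each integer $L\in[3,n]$, some such problem has $L_n\le L$ and*
$$\mathbb E[R_n(\pi)]\ge c_0\, n(L/n)^{\min\{(1+\alpha)/(d+2),\,1/2\}}.$$
2. *For each $p\in[1,\infty]$ and $V\in[1,n]$, some such problem has $V_{n,p}\le V$ and*
$$\mathbb E[R_n(\pi)]\ge c_0\, n(V/n)^{\min\{(1+\alpha)/(d+3+\alpha/p),\,1/2\}}.$$

*If $\alpha\le1$ then $\mu$ may be taken to be uniform on $[0,1]^d$.*

The proof is given in Appendix C. As an illustration, take $d=2$ and $\alpha=1$. The rates $L^{1/4}n^{3/4}$ and $V^{1/5}n^{4/5}$ of Suk and Kpotufe (2023) become $\sqrt{Ln}$ and $V^{1/3}n^{2/3}$.

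Two features of these rates are absent when $\alpha=0$. Knowing the change points is worth at most a logarithmic factor when $\alpha\le d/2$, but a power of $n/L$ when $\alpha>d/2$. In addition, the norm in which variation is measured now enters the exponent. This is because changes confined to the region of low margin are cheap in $L^p$ for small $p$.

## 4. Regret analysis

In this section we condition on $X_1,\dots,X_n$ and use only Assumption 2. We write $\lesssim$ for an inequality up to an absolute constant.

**Definition 1.** A set of rounds $Q\subseteq[n]$ is *$\delta$-stable* if there are a point $z\in\mathcal X$ and an interval of rounds $I\supseteq Q$ such that

- $\rho(X_t,z)\le\delta/2$ for all $t\in Q$, and
- $|f_s^a(z)-f_t^a(z)|\le\delta$ for all $s,t\in I$ and $a\in[A]$.

Singletons are stable, and so are subsets of stable sets. Define the set of low-margin rounds at level $j$ by
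$$\mathcal M_j=\{t\in[n]:\Delta_t(X_t)\le120\,\delta_j\}.$$
Let $N_j=|\mathcal M_j|$, and let $\kappa_j$ be the least number of $\delta_j$-stable sets needed to cover $\mathcal M_j$.

**Theorem 4.** *Suppose that Assumption 2 holds, and let $\pi$ be the nearest neighbour cascade. For every sequence of covariates, with conditional probability at least $1-1/n$, we have for all $h\in\{0,\dots,J\}$,*
$$R_n(\pi)\lesssim \delta_hN_h+A^3\Lambda^{11}\sum_{j<h}\left(\sqrt{\kappa_jN_j}+\frac{\kappa_j}{\delta_j}\right).$$

The proof has three steps. We study one tracker on an arbitrary stable set (Lemma 2), then sum over a family of stable sets (Proposition 1), and finally control the way in which mistakes pass from coarse levels to fine ones.

We first separate the trackers from one another. Give each tracker its own independent copy of the rewards of its arm, drawn from their conditional laws given the covariates. This does not alter the law of the actions, since in each round at most one tracker receives a reward, and its identity is decided before the reward is seen. Also give each tracker independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$, and let it open an audit after answering in round $t$ exactly when $\xi_t\le q$.

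Order the trackers lexicographically. By induction, the set of rounds in which a tracker is queried depends only upon the covariates and the variables of earlier trackers. Conditionally on these, it faces a *fixed* set of queries, and its own variables remain independent.

Fix one tracker, with precision $\delta$, and condition in this way. We drop the arm from the notation and identify each query with its round. Fix disjoint $\delta$-stable sets $Q_1,\dots,Q_\kappa$, chosen as a function of the covariates. A query is *covered* if it belongs to one of these sets. A query $t$ is an *error* if it is answered with a value further than $15\delta$ from $f_t(X_t)$.

For $1\le s\le u\le n$ we define three sets:

- $T_{s,u}$ consists of the queries in $[s,u]$.
- $U_{s,u}$ consists of the uncovered queries in $[s,u]$.
- $E_{s,u}$ consists of the covered errors $t\in[s,u]$ such that the set $Q_i\ni t$ contains at least $k$ queries strictly between $t$ and $u$.

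Let $\mathcal G$ be the event that both of the following hold.

**(G1)** For all $s,t\in[n]$ and $r\in\{\delta,2\delta\}$, if at least $k$ samples are taken in $B(X_t,r)$ from round $s$ onwards, then the average of $Y_v-f_v(X_v)$ over the first $k$ of them lies in $[-\delta,\delta]$.

**(G2)** For all $s\le u$, all $E\in\{T_{s,u},U_{s,u},E_{s,u}\}$, and all $q=\sqrt{c/(\nu k)}$ with $1\le c\le\nu\le2n$ powers of two,
$$q|E|/2-\Lambda\le\#\{t\in E:\xi_t\le q\}\le2q|E|+\Lambda.$$

**Lemma 1.** *The event $\mathcal G$ has conditional probability at least $1-1/(An^2)$.*

*Proof.* See Appendix B. ∎

The next lemma plays the role of the local bound of Reeve et al. (2018). The algorithm has no knowledge of the set $Q$.

**Lemma 2.** *On the event $\mathcal G$, every $\delta$-stable set $Q$ has the following properties.*

1. *At most $k$ queries $t\in Q$ find fewer than $k$ earlier samples in $B(X_t,2\delta)$.*
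2. *At most one audit is opened at an error in $Q$.*
3. *At most two of the audits opened in $Q$ become discoveries.*
4. *If an audit is opened at an error $t\in Q$, and $Q$ contains at least $k$ later queries, then the audit has become a discovery by the $k$-th of these.*

*Proof.* Take $z$ and $I$ from Definition 1. Any two covariates from $Q$ are within distance $\delta$. Each query described in (1) produces a sample, so (1) follows.

If $t\in Q$, $v\in I$ and $X_v\in B(X_t,2\delta)$, then
$$|f_v(X_v)-f_t(X_t)|\le\rho(X_v,z)+\delta+\rho(z,X_t)\le4\delta.$$
Together with (G1), this gives the following fact.

$(*)$ The answer at $t\in Q$, or the mean collected by an audit opened at $t\in Q$, is within $5\delta$ of $f_t(X_t)$ provided that its $k$ samples were all taken during $I$.

Suppose that an audit is opened at $s\in Q$ and that a later query $t\in Q$ is answered. Since $\rho(X_s,X_t)\le\delta$, the audit must have closed before round $t$. Its $k$ samples lie in $B(X_t,2\delta)$ and were taken during $(s,t)\subseteq I$. Hence the $k$ most recent samples in $B(X_t,2\delta)$ were also taken during $(s,t)$. By $(*)$, the answer at $t$ is within $5\delta$ of $f_t(X_t)$. In particular no error in $Q$ follows the first audit in $Q$, which proves (2).

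Next, consider an audit opened at $t\in Q$ which is neither the first nor the last audit opened in $Q$. We have just seen that its stored value is within $5\delta$ of $f_t(X_t)$. It closes before the next audit in $Q$ opens, so by $(*)$ its mean is also within $5\delta$ of $f_t(X_t)$. Thus it is not a discovery, which proves (3).

Finally, consider the audit in (4). For as long as it is open, every later query in $Q$ is sampled and credited to it. It therefore closes by the $k$-th such query, and all of its samples are taken during $I$. Its mean is within $5\delta$ of $f_t(X_t)$, whereas its stored value is further than $15\delta$ away. Hence it is a discovery. ∎

**Proposition 1.** *Suppose that the tracker receives at most $N$ queries, of which at most $W$ are uncovered. On the event $\mathcal G$,*
$$\#\{\text{covered errors}\}\lesssim\Lambda^3\big(\sqrt{\kappa kN}+\kappa k\big),\tag{1}$$
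$$\#\{\text{covered queries which are sampled}\}\lesssim\Lambda^3\big(\sqrt{\kappa kN}+\kappa k+W\big).\tag{2}$$

*Proof.* We may assume that $\kappa,N\ge1$. A stage with $\nu\ge2$ occurs only after some stage has received $\nu/2$ queries, so $\nu\le2\min\{N,n\}$ throughout. No parameter pair is used twice, so there are at most $(\log_2 4n)^2\le\Lambda^2$ stages. Fix a stage with parameters $(\nu,c)$ and audit probability $q$. Let $s$ and $u$ be its first and last queries.

We begin with the errors. Each $Q_i$ contains at most $k+1$ errors of this stage which lie outside $E_{s,u}$. Let $H=\#\{t\in E_{s,u}:\xi_t\le q\}$, which is the number of audits opened in $E_{s,u}$. By Lemma 2(2) we have $H\le\kappa$. By Lemma 2(4), all of these audits become discoveries before round $u$. The stage did not end before round $u$, so $H<c$. Hence $H\le\sqrt{c\kappa}$, and (G2) gives
$$|E_{s,u}|\le\frac{2(H+\Lambda)}q\le2(\sqrt\kappa+\Lambda)\sqrt{\nu k}\lesssim\Lambda\sqrt{\kappa kN}.$$
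Adding $\kappa(k+1)$ and summing over the stages proves (1).

We turn to the samples. By Lemma 2(1), at most $\kappa k$ covered queries are sampled for lack of neighbours. Every other sampled covered query is credited to an audit. Applying (G2) to $T_{s,u}$, we see that the audits opened in our stage are credited with at most
$$k(2q\nu+\Lambda)=2\sqrt{c\nu k}+\Lambda k\tag{3}$$
samples in total.

It remains to bound $c$. If $c\ge2$, then the preceding stage had parameters $(\nu,c/2)$, had audit probability less than $q$, and opened at least $c/2$ audits which became discoveries. By Lemma 2(3), at most $2\kappa$ of these were opened at covered queries. By (G2), at most $2qW+\Lambda$ were opened at uncovered queries. Therefore
$$c\le\max\{8\kappa+4\Lambda,\ 8qW\},$$
and this also holds when $c=1$. Since $\sqrt{c\nu k}=c/q$, we obtain
$$\sqrt{c\nu k}\le\sqrt{2(8\kappa+4\Lambda)kN}+8W.$$
Substituting into (3) and summing over the stages proves (2). ∎

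Uncovered queries enter (1) only through $N$, under the square root. This prevents errors from being multiplied as they pass down the cascade.

*Proof of Theorem 4.* For each $j$, partition $\mathcal M_j$ into $\kappa_j$ sets which are $\delta_j$-stable, and use this partition for every tracker at level $j$. There are at most $An$ trackers. By Lemma 1, with probability at least $1-1/n$ the event $\mathcal G$ holds for all of them. We assume this from now on.

Consider a round $t$. Suppose that $S$ contains an optimal arm $a^*$ on entry to level $j$, and that the trackers at this level all answer without error. Then
$$\hat f^{a^*}\ge f_t^*(X_t)-15\delta_j\ge\max_{b\in S}\hat f^b-30\delta_j,$$
so $a^*$ is retained. Moreover, every retained arm $a$ satisfies
$$f_t^a(X_t)\ge\hat f^{a^*}-45\delta_j\ge f_t^*(X_t)-120\,\delta_{j+1}.$$
By induction, if a round reaches level $j$ with no error at an earlier level, then every arm in $S$ is within $120\delta_j$ of optimal. Since $|S|\ge2$ on entry to each level, such a round belongs to $\mathcal M_j$.

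It follows that a round with no error and no sample has no regret. For any other round $t$, let $j(t)$ be the first level at which a tracker errs or samples. Then $t\in\mathcal M_{j(t)}$, and the regret in round $t$ is at most $120\delta_{j(t)}$. Let $e_j$ and $s_j$ be the numbers of covered errors and covered samples at level $j$, summed over the arms. Since the sets $\mathcal M_j$ are decreasing,
$$R_n(\pi)\le120\,\delta_hN_h+120\sum_{j<h}\delta_j(e_j+s_j).\tag{4}$$

Let $W_j=\sum_{i<j}e_i$. A query at level $j$ which lies outside $\mathcal M_j$ must follow an error at an earlier level in the same round, and the first error of any round is covered. Hence each tracker at level $j$ receives at most $N_j+W_j$ queries, of which at most $W_j$ are uncovered.

Put $b_j=\kappa_jk_j$ and $G_j=\sqrt{b_jN_j}+b_j$. By (1), there is a number $K$ with $1\le K\lesssim A\Lambda^3$ such that, for all $i\le j$,
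$$e_i\le KG_i+K\sqrt{b_iW_i}\le KG_i+\frac{\Lambda K^2b_i}2+\frac{W_{j+1}}{2\Lambda}.$$
There are at most $\Lambda$ levels. Summing over $i\le j$ and rearranging gives
$$W_{j+1}\lesssim A^2\Lambda^7\sum_{i\le j}G_i.$$
By (2) we have $s_j\lesssim A\Lambda^3(G_j+W_j)$. Thus $e_j+s_j\lesssim A^3\Lambda^{10}\sum_{i\le j}G_i$. Finally, since $k_i\le2\Lambda/\delta_i^2$,
$$\sum_{j<h}\delta_j\sum_{i\le j}G_i\le2\sum_{i<h}\delta_iG_i\lesssim\Lambda\sum_{i<h}\left(\sqrt{\kappa_iN_i}+\frac{\kappa_i}{\delta_i}\right).$$
Substituting into (4) completes the proof. ∎

## 5. Discussion

We have found the minimax dynamic regret for Lipschitz bandits with covariates under a margin condition, up to logarithmic factors, for both abrupt changes and variation budgets. A single algorithm adapts to the intrinsic dimension, the margin, and the amount and type of change.

For $p=1$, Theorem 2 only requires the margin condition to hold on average over time (see Appendix A). This is informative even when $\mathcal X$ is a single point and $d=0$. If, for every $\delta$, the best two arms are within $\delta$ of each other in at most a fraction $C_\alpha\delta^\alpha$ of the rounds, then the regret is at most of order $n(V/n)^{\min\{(1+\alpha)/(3+\alpha),1/2\}}$, up to logarithmic factors. This interpolates between the rate $V^{1/3}n^{2/3}$ of Besbes et al. (2014) and $\sqrt{Vn}$. Gap-dependent bounds under a limit on the drift in each round were given by Krishnamurthy and Gopalan (2021).

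We have not optimised the logarithmic factors or the dependence upon $A$, and when $\alpha=0$ the bounds of Suk and Kpotufe (2023) are better in both respects. Their algorithm also adapts to the number of significant changes in the best arm, which can be much smaller than $L_n$. We do not know whether that guarantee can be combined with ours.

A further open question concerns ties. If arms are exactly tied on a set of positive measure, then Theorem 4 still holds, but it counts the tied rounds in every $N_j$. Can the same rates be attained adaptively when Assumption 3 bounds only the measure of $\{0<\Delta_t\le\delta\}$?

## Appendix A. Proof of Theorems 1 and 2

In this appendix the constants in $\lesssim$ may depend upon $d,C_d,\alpha,C_\alpha$. We first construct the cover of the low-margin rounds.

**Lemma 3.** *Suppose that Assumptions 1, 2 and 3 hold. Almost surely, for all $j$ and all $p\in[1,\infty]$,*
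$$\kappa_j\lesssim\delta_j^{\alpha-d}\,\min\left\{L_n,\ 1+V_{n,p}\,\delta_j^{-1-\alpha/p}\right\}.$$

*Proof.* Write $\delta=\delta_j$. Let $Z$ be a maximal subset of $\operatorname{supp}(\mu)$ with pairwise distances greater than $\delta/2$. The balls $B_z=B(z,\delta/8)$, for $z\in Z$, are disjoint and have measure at least $C_d(\delta/8)^d$. In particular $Z$ is finite. Almost surely, every $X_t$ lies within $\delta/2$ of some $z\in Z$. If $t\in\mathcal M_j$, then any such $z$ satisfies $\Delta_t(z)\le121\delta$.

For each $z$ we construct disjoint intervals from left to right. Let $s$ be the first round after the previous interval with $\Delta_s(z)\le121\delta$. Let $I=[s,u]\subseteq[n]$ be the longest interval starting at $s$ such that
$$\max_a|f_v^a(z)-f_s^a(z)|\le\delta/2\quad\text{for all }v\in I.$$
The sets $\{t\in I:\rho(X_t,z)\le\delta/2\}$ are $\delta$-stable and cover $\mathcal M_j$. It therefore suffices to count the pairs $(z,I)$.

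Let $F_v=\{x:\Delta_v(x)\le123\delta\}$, so that $\mu(F_v)\lesssim\delta^\alpha$. For any pair $(z,I)$ and any $v\in I$ we have $\Delta_v(z)\le122\delta$, and hence $B_z\subseteq F_v$. As the balls are disjoint, for each round $v$,
$$\#\{(z,I):v\in I\}\lesssim\delta^{\alpha-d}.\tag{5}$$
Every interval ends at $n$ or at a round $u$ with $g_u\not\equiv0$. There are $L_n$ such rounds, so (5) gives the first bound.

For the second bound, we use (5) for the pairs with $n\in I$. For any other pair, with $I=[s,u]$, some arm satisfies $|f_{u+1}^a(z)-f_s^a(z)|>\delta/2$. By Assumption 2 we then have $\sum_{v\in I}g_v(x)\ge\delta/4$ for every $x\in B_z$. Hence, by Hölder's inequality,
$$\frac\delta4\,C_d\left(\frac\delta8\right)^d\#\{(z,I):n\notin I\}\le\sum_{v<n}\int_{F_v}g_v\,d\mu\lesssim V_{n,p}\,\delta^{\alpha(1-1/p)}.\tag{6}$$
Rearranging gives the second bound. ∎

*Proof of Theorems 1 and 2.* Define
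$$(M,D)=(L,\,d)\ \text{ for Theorem 1},\qquad (M,D)=(V,\,d+1+\alpha/p)\ \text{ for Theorem 2}.\tag{7}$$
In both cases $1\le M\le n$, and Lemma 3 gives $\kappa_j\lesssim M\delta_j^{\alpha-D}$. By Assumption 3 we have $\mathbb E[N_j]\lesssim n\delta_j^\alpha$.

Let $\varepsilon=(M/n)^{1/(D+2)}$, and let $h\ge0$ be the least integer with $\delta_h\le\varepsilon$. Since $\varepsilon\ge n^{-1/2}$, we have $h\le J\le\Lambda$. For $j<h$ we have $M\le n\delta_j^{D+2}$, so by Jensen's inequality
$$\mathbb E\left[\sqrt{\kappa_jN_j}+\frac{\kappa_j}{\delta_j}\right]\lesssim\sqrt{Mn}\,\delta_j^{\alpha-D/2}\le\sqrt{Mn}\,\max\{1,\varepsilon^{\alpha-D/2}\}=\max\{\sqrt{Mn},\,n\varepsilon^{1+\alpha}\}.$$
Moreover, $\delta_h\mathbb E[N_h]\lesssim n\varepsilon^{1+\alpha}$. The event on which the bound of Theorem 4 fails contributes at most $1$ to the expected regret. Thus
$$\mathbb E[R_n(\pi)]\lesssim A^3\Lambda^{12}\max\{\sqrt{Mn},\,n\varepsilon^{1+\alpha}\}=A^3\Lambda^{12}\,n\left(\frac Mn\right)^{\min\left\{\frac{1+\alpha}{D+2},\frac12\right\}}.\qquad∎$$

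When $p=1$, inequality (6) does not use Assumption 3. The number of pairs with $n\in I$ is at most $|Z|\lesssim\delta^{-d}$, so $\kappa_j\lesssim V\delta_j^{-d-1}=M\delta_j^{\alpha-D}$ without any margin condition. Assumption 3 is then used only to bound $\mathbb E[N_j]$. Hence, in this case it may be replaced by the condition $n^{-1}\sum_t\mu(\{\Delta_t\le\delta\})\le C_\alpha\delta^\alpha$.

## Appendix B. Concentration Inequalities

*Proof of Lemma 1.* We keep the conditioning of Section 4, so that the covariates, the queries and the sets $Q_i$ are fixed. Let $\mathcal F_v$ be generated by the tracker's variables $(Y_w,\xi_w)_{w\le v}$.

For (G1), fix $s$, $t$ and $r$. Let $\epsilon_v$ indicate that round $v$ gives one of the first $k$ samples in $B(X_t,r)$ from round $s$ onwards. Then $\epsilon_v$ is $\mathcal F_{v-1}$-measurable and $\sum_v\epsilon_v\le k$. Put $Z=\sum_v\epsilon_v(Y_v-f_v(X_v))$. Applying Hoeffding's lemma one round at a time gives $\mathbb E[e^{\lambda Z}]\le e^{\lambda^2k/8}$ for all real $\lambda$. Taking $\lambda=\pm4\delta$, we obtain
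$$\mathbb P[|Z|>k\delta]\le2e^{-2k\delta^2}\le2e^{-2\Lambda}.$$
There are $2n^2$ choices of $(s,t,r)$.

For (G2), fix $E$ and $q$. Whether $t$ is an error is determined by $\mathcal F_{t-1}$, and the later queries in each $Q_i$ are fixed. Hence $\{t\in E\}\in\mathcal F_{t-1}$ for all three types of set. Let $H=\#\{t\in E:\xi_t\le q\}$. Using $1+q(e^\lambda-1)\le\exp(q(e^\lambda-1))$ one round at a time, we obtain
$$\mathbb E\big[\exp\big(\lambda H-(e^\lambda-1)q|E|\big)\big]\le1.$$
Apply Markov's inequality with $\lambda=\pm1$. With probability at least $1-2e^{-\Lambda}$,
$$(1-e^{-1})q|E|-\Lambda\le H\le(e-1)q|E|+\Lambda,$$
which implies the inequalities in (G2). There are at most $3n^2$ choices of $E$ and $4n^2$ choices of $q$.

By a union bound, $\mathcal G$ fails with probability at most $28n^4e^{-\Lambda}\le1/(An^2)$. ∎

## Appendix C. The minimax lower bound

In this appendix we prove Theorem 3. With $(M,D)$ as in (7), it suffices to prove two lower bounds, of orders $n(M/n)^{(1+\alpha)/(D+2)}$ and $\sqrt{Mn}$. In each case we bound the regret averaged over a random problem, which is drawn before the first round.

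Given the covariate, the rewards of the arms are independent Bernoulli variables. Arm 1 has mean $1/2$, arm 2 has mean in $[1/4,3/4]$, and any other arms have mean $0$. Thus $\Delta_t=|f_t^2-1/2|$.

### C.1 The cost of relearning

We use a hypercube construction in the manner of Audibert and Tsybakov (2007), and redraw it in consecutive blocks as in Besbes et al. (2014). Let
$$m=\left\lceil(2^dn/M)^{1/(D+2)}\right\rceil,\qquad\delta=1/m,$$
so that $2^dn\delta^{D+2}\le M$ and $\delta\ge\frac14(M/n)^{1/(D+2)}$.

**The covariates.** Divide $[0,1]^d$ into $m^d$ cubes $K_i$ of side $\delta$, with centres $z_i$. We call $B(z_i,\delta/4)$ the *core* of $K_i$. Let $\mu$ be uniform on $[0,1]^d$ if $\alpha\le1$, and uniform on the union of the cores otherwise. In both cases $\mu$ has density at most $2^d$, each $K_i$ has measure $\delta^d$, and each core has measure at least $2^{-d}\delta^d$.

The measure $\mu$ is a product of one-dimensional measures. Each of these gives mass at least $r/2$ to a ball of radius $r\le1$ centred in its support. For the uniform measure this is clear. For the other measure, use the core containing the centre when $r\le\delta$, and periodicity when $r>\delta$. Hence Assumption 1 holds with $C_d=2^{-d}$.

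**The reward functions.** Let $\ell=\lceil\delta^{\alpha/d-1}\rceil\le m$ and $F=[0,\ell\delta]^d$. Since $\alpha\le d$, we have $\delta^{\alpha/d}\le\ell\delta\le2\delta^{\alpha/d}$. Define
$$\phi_i(x)=\min\{1,\ (2-4\|x-z_i\|_\infty/\delta)_+\}.$$
This function equals $1$ on the core of $K_i$ and vanishes outside the interior of $K_i$. Given a bit $\sigma_i\in\{0,1\}$ for each $K_i\subseteq F$, let
$$f_\sigma(x)=\frac12+\frac1{16}\Big(2\delta\sum_{K_i\subseteq F}\sigma_i\phi_i(x)-\delta-\operatorname{dist}(x,F)\Big).$$
The function $f_\sigma$ is $(9/16)$-Lipschitz and takes values in $[1/4,3/4]$. On the core of $K_i\subseteq F$ it equals $1/2\pm\delta/16$, with the sign determined by $\sigma_i$.

**The margin.** Let $E_s=\{|f_\sigma-1/2|\le s\}$. If $\delta\le16s\le1$, then $E_s\subseteq[0,\ell\delta+16s]^d$, and so
$$\mu(E_s)\le2^d\big(3(16s)^{\alpha/d}\big)^d=6^d(16s)^\alpha\le96^ds^\alpha.$$
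The same conclusion is trivial when $16s>1$. If $16s<\delta$, then $E_s$ misses every core, so it has measure zero when $\alpha>1$. When $\alpha\le1$, we note that $E_s$ lies in the union of the $\ell^d$ shells $\{x:|\,\|x-z_i\|_\infty-3\delta/8|\le2s\}$. Thus
$$\mu(E_s)\le\ell^d\cdot8ds\,\delta^{d-1}\le8d\,2^d\delta^{\alpha-1}s\le96^ds^\alpha.$$
Hence Assumption 3 holds.

**The changes.** Divide the rounds into consecutive blocks of length $m^{d+2}$, with a possibly shorter last block. In each block draw a fresh uniformly random $\sigma$, and let $f_t^2=f_\sigma$. There are $\lceil n\delta^{d+2}\rceil$ blocks, so in case 1 of the theorem we have $L_n\le L$. Each change is supported on $F$ and has size at most $\delta/8$, so its norm in $L^p(\mu)$ is at most $2^d\delta^{1+\alpha/p}$. There are fewer than $n\delta^{d+2}$ changes, so in case 2 we have $V_{n,p}\le2^dn\delta^{D+2}\le V$.

**The regret.** Fix a round $t$ and a cube $K_i\subseteq F$. Condition on every bit except the bit $\sigma_i$ of the block containing $t$. The two remaining problems differ only on $K_i$, and only during this block. The expected number of covariates which fall there during the block is at most $m^{d+2}\delta^d=\delta^{-2}$.

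Two Bernoulli distributions with means in $[1/4,3/4]$ which differ by at most $\delta/8$ have Kullback–Leibler divergence at most $\delta^2/12$. By the chain rule, the two laws of the history before round $t$ have divergence at most $1/12$. By Pinsker's inequality, their total variation distance is less than $1/2$.

The covariate $X_t$ is independent of this history. Hence, given that $X_t$ lies in the core of $K_i$, the policy pulls a suboptimal arm with probability at least $1/4$, on average over $\sigma_i$. Summing over $t$ and $i$, the average regret is at least
$$n\cdot\ell^d\cdot2^{-d}\delta^d\cdot\frac14\cdot\frac\delta{16}\ge2^{-d-6}\,n\,\delta^{1+\alpha}\ge2^{-3d-8}\,n\left(\frac Mn\right)^{\frac{1+\alpha}{D+2}}.$$

### C.2 The cost of detection

The second construction adapts an argument of Garivier and Moulines (2011). Let $\mu$ be uniform, and let each $f_t^2$ be a constant function with value $1/4$ or $3/4$. Then $\Delta_t\equiv1/4$, and all three assumptions hold.

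Let $b=\lfloor(L-1)/2\rfloor$ in case 1 and $b=\lfloor V\rfloor$ in case 2, so that $M/4\le b\le n$. Let $w=\lfloor\sqrt{n/b}\rfloor$. Divide the first $bw^2$ rounds into $b$ blocks, each consisting of $w$ windows of length $w$. Independently for each block, with probability $1/2$ select no window, and otherwise select one of its windows uniformly at random. Set $f_t^2=3/4$ in the selected windows and $f_t^2=1/4$ in all other rounds. Then $L_n\le2b+1$ and $V_{n,p}\le b$, as required.

Fix a block, and condition on the selections in the other blocks. Let $\mathbb P_0$ be the law when no window of this block is selected, and let $\mathbb P_i$ be the law when window $i$ is selected. Let $H_i$ be the number of pulls of arm 2 in window $i$. The two laws agree until arm 2 is first pulled in that window, so
$$\mathbb P_i[H_i=0]=\mathbb P_0[H_i=0]\ge1-\mathbb E_0[H_i].$$
The average regret in the block is therefore at least
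$$\frac12\cdot\frac14\sum_{i=1}^w\mathbb E_0[H_i]+\frac1{2w}\sum_{i=1}^w\frac w4\big(1-\mathbb E_0[H_i]\big)=\frac w8.$$
Summing over the blocks gives $bw/8\ge\sqrt{bn}/16\ge\sqrt{Mn}/32$. Together with Section C.1, this proves Theorem 3 with $c_0=2^{-3d-8}$. ∎
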